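# A conditional Poisson approximation for arbitrary recurrent networks with depleted stochastic synapses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Much of the theory of spiking networks assumes that neurons receive independent Poisson inputs. This is false in general. We prove that vesicle depletion restores a conditional form of it. Our synaptic contacts hold one vesicle, release it probabilistically and recover after an exponential time. The connectivity and the causal neuron model are arbitrary. The error is controlled by one parameter, $\eta$, which is small in a long run when neurons fire much faster than vesicles recover and each connection has a bounded number of contacts. In a randomly placed window no longer than the recovery time, there is a collective variable, carrying $O(\eta^{1/4})$ nats per input, given which most inputs are close to independent Poisson processes. The average truncated error in the time-integrated vesicle counts is $O(\eta^{1/8})$ relative to Poisson fluctuations, with universal constants. It follows that the spike counts of most current-based integrate-and-fire neurons are bracketed by those of conditionally independent Poisson-driven cells. For non-leaky neurons that keep firing, in the limit of slow recovery and then long windows, no wiring can lower the average spike count variance below that of an isolated Poisson-driven neuron. Finally, random-sign networks of leaky neurons with suprathreshold drive and slow recovery keep $\eta$ small by themselves.

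**Keywords:** Short term depression · Poisson hypothesis · Recurrent networks · Spike count variability

## 1 Introduction

Mean-field theories of cortical activity commonly replace the input to each neuron by independent Poisson processes with self-consistent rates [1, 8]. This *Poisson hypothesis* is not justified by large in-degree alone. A sum of many non-Poisson spike trains keeps their temporal correlations [9, 20], and in a recurrent network those trains also respond to the fluctuations they cause. The hypothesis has been proved for replica models, in which every interaction is rerouted at random among many copies of a network [2, 3, 11].

Stochastic vesicle dynamics offer a physical source of Poisson statistics. Reich and Rosenbaum [24] analyzed a depressing synapse under three models of presynaptic spiking. They found that its response becomes Poisson-like when fast spiking depletes it (see also [12]), and suggested that this could sustain Poisson-like variability in spontaneously active networks. Their presynaptic spike trains were prescribed, however. In a network, spikes depend on earlier releases, and this feedback could cancel the vesicle noise or correlate it across cells.

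Here we show that, under depletion, feedback can do so only along a few collective directions. For any wiring and any causal neuron model, we construct a variable that carries little information per input. Given this variable, most inputs in a typical time window are close to independent Poisson processes, whose intensities follow from the deterministic depression model. We assume fast firing relative to recovery and few contacts per connection. We do not assume weak coupling, symmetry, stationarity or stability. We then derive consequences for the spiking of integrate-and-fire neurons, and give a class of networks in which the depletion assumption can itself be proved.

## 2 Methods

We first define the model and the quantities to be compared. We then prove the estimates on which the results rest.

### 2.1 Synapse and network model

There are $N$ neurons and $n\ge N$ *targets*. A target is a set of contacts whose releases are summed, for example all excitatory contacts on one cell. Each contact belongs to one target. Neuron $j$ makes $M_{ij}$ contacts onto target $i$. We write $K_i=\sum_jM_{ij}\ge1$ and $M=\max M_{ij}$.

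Contacts follow the model of [24, 26]. Each is stocked or empty, and all are stocked at time $0$. A spike of neuron $j$ makes each of its stocked contacts release and become empty, independently with probability $p\in(0,1]$. Empty contacts are restocked independently at rate $1/\tau$.

The network runs on $[0,L]$, where $L\ge2\tau$, and almost surely fires finitely many spikes there. List them in order as $(t_k,j_k)$, with $0<t_1\le t_2\le\cdots$. Our only assumption on the neurons is causality:

> The pair $(t_k,j_k)$ is a measurable function of the releases caused by spikes $1,\dots,k-1$ and of a random element $\omega$, with values in a Polish space, that is independent of the vesicle randomness.

The element $\omega$ can contain initial conditions, stimuli and intrinsic noise. Synaptic weights enter only through the function just described, so they are unrestricted.

### 2.2 Statistical measures of spiking and synaptic input

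Let $\Delta_j$ be the length of the interspike interval of neuron $j$ that contains a uniformly random time in $[0,L]$, counting $0$ and $L$ as spikes. Define

$$
a_j=\mathbb E\min\Big(1,\frac{\Delta_j}{p\tau}\Big)+\frac{\tau}{L},\qquad
\eta=\frac1n\sum_{i,j}\frac{M_{ij}^2}{K_i}\,a_j\le M\max_ja_j .
$$

For a long spike train with rate $r$ and interval coefficient of variation $\mathrm{CV}$, the mean of $\Delta_j$ is $(1+\mathrm{CV}^2)/r$. If all neurons have these statistics, $\eta$ is therefore at most about $M(1+\mathrm{CV}^2)/(pr\tau)$. This is a multiple of the expansion parameter $1/(pr\tau)$ used in [24].

Fix a window length $0<T\le\tau$ and draw $t_0$ uniformly from $[0,L-T]$, independently of the network. The *history* $\mathcal H$ consists of $t_0$, $\omega$ and all spikes and releases up to $t_0$. For $0\le t\le T$, let $Y_i(t)$ count the vesicles released onto target $i$ in $(t_0,t_0+t]$. Put

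$$
\kappa_i=\max(1,K_iT/\tau),\qquad \|f\|=\frac1T\max_{t\le T}\Big|\int_0^tf(s)\,ds\Big| .
$$

A Poisson process with about $\kappa_i$ points in the window has fluctuations of order $\sqrt{\kappa_i}$ in this norm.

The deterministic model of depression [25] assigns to neuron $j$ a variable $b_j$ with $b_j(0)=1$. It obeys $\dot b_j=(1-b_j)/\tau$ between spikes and is multiplied by $1-p$ at each spike. Let $X_j(t)$ be the sum of $pb_j$ over the spikes of $j$ in $(t_0,t_0+t]$, and set

$$\bar\Lambda_i(t)=\sum_jM_{ij}X_j(t).$$

In sums over spikes, variables take their values just before the spike. Mutual information, in nats, is denoted by $\mathcal I$. Up to the end of Section 3.1, $C$ denotes a universal constant that may change from line to line.

### 2.3 Model analysis of a single contact under feedback

Given $\omega$ and the releases so far, the contacts are stocked independently, with probabilities $\pi_c$ that evolve as follows. Between spikes, $\dot\pi_c=(1-\pi_c)/\tau$. At a presynaptic spike, contact $c$ releases with probability $h=p\pi_c$. Its new probability $\pi_c^+$ is $0$ after a release and $(1-p)\pi_c/(1-p\pi_c)$ after a failure.

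This follows by induction on spikes. The time of the next spike is determined by the conditioning, recovery is memoryless, and Bayes' rule acts on each contact separately.

Call the arrival of a spike at a contact a *trial*. Order the trials chronologically, breaking ties by spike index and then by contact. All martingales below refer to this ordering. The time, the contact and the probability $h$ of each trial are predictable. Writing $\pi_c^+=(1-p)\pi_c+\zeta$, we have, conditionally on earlier trials,

$$
\mathbb E\zeta=0,\qquad \mathbb E(\pi_c^+)^2\le(1-p)\pi_c^2,\qquad \mathbb E\zeta^2\le p\pi_c^2. \tag{1}
$$

**Lemma 1.** *Let $y$ be $b_j$, or $\pi_c$ for a contact of neuron $j$. Then*

$$
\mathbb E\int_0^Ly\,dt\le2La_j,\qquad \mathbb E\sum_{\text{spikes of }j}py^2\le\frac{4La_j}{\tau}. \tag{2}
$$

*For $0\le t\le T$,*

$$
\mathbb EX_j(t)\le\frac{2t}\tau,\qquad \mathbb E\Big|X_j(t)-\frac t\tau\Big|\le12a_j,\qquad \mathbb E\Big(X_j(t)-\frac t\tau\Big)^2\le\frac{28a_jT}\tau . \tag{3}
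$$

*Proof.* Let $A=\mathbb E\int_0^Ly\,dt$. Between spikes, $y^2$ grows at rate at most $2y/\tau$. At a spike it loses at least $py^2$ in conditional mean. Hence

$$
\mathbb E\Big[y(L)^2+\sum py^2\Big]\le1+2A/\tau. \tag{4}
$$

On an interspike interval of length $D$, the function $y$ increases to a final value $y_*$. Its integral over the interval is at most

$$Dy_*\le D\min(1,D/(p\tau))+p\tau y_*^2/4 .$$

Summing over intervals and using (4) gives $A\le(La_j-\tau)+\tau/4+A/2$. Thus $A\le2La_j-3\tau/2$, which together with (4) proves (2).

Next put $y_0=b_j(t_0)$ and $y_1=b_j(t_0+t)$. The equation for $b_j$ gives

$$
X_j(t)-\frac t\tau=y_0-y_1-\frac1\tau\int_{t_0}^{t_0+t}b_j\,ds .
$$

The density of $t_0$ is at most $2/L$, so $\mathbb Eb_j(t_0+s)\le4a_j$ for $0\le s\le T$. This proves the second bound in (3). Averaging over $t_0$ shows that both $\mathbb E(y_0-y_1)$ and $\mathbb E(y_0^2-y_1^2)$ are at most $t/(L-T)\le\min(t,2a_jT)/\tau$. This proves the first bound. Since $y_1-y_0\le t/\tau$,

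$$
\mathbb E(y_1-y_0)^2=\mathbb E\big[y_0^2-y_1^2+2y_1(y_1-y_0)\big]\le10a_jT/\tau .
$$

The integral term lies in $[0,1]$ and has mean at most $4a_jT/\tau$. The third bound follows. ∎

### 2.4 Model analysis of the summed release probabilities

Let $\Lambda_i(t)$ be the sum of $h$ over the trials onto target $i$ in $(t_0,t_0+t]$. We show that it is close to $\bar\Lambda_i(t)$. The difference is a weighted sum of the martingale increments $\zeta$. Its weights depend on later spikes, which can react to those increments, so we need a bound that holds for all weightings at once.

**Lemma 2.** *Let $d_l$ be martingale differences, almost surely finitely many nonzero, with $Q=\mathbb E\sum d_l^2<\infty$. Assign each predictably to one of $g$ groups. Let $\mathcal U$ be a finite family of predictable sequences of signs. For $u\in\mathcal U$, let $S_m(u)$ be the largest absolute partial sum of the terms $u_ld_l$ in group $m$. Then*

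$$
\mathbb E\max_{u\in\mathcal U}\sum_{m=1}^gS_m(u)\le C\sqrt{Q\,(g+\log|\mathcal U|)} .
$$

*Proof.* Fix $\lambda>0$, $u\in\mathcal U$ and $z\in\mathbb Z^g$. In group $m$, sum the terms $\lambda\operatorname{sign}(z_m)u_ld_l$, stopping when the sum first reaches or exceeds $|z_m|$. Let $F_{u,z}$ be the total over groups. Put

$$A=\sum d_l^2+\sum\mathbb E[d_l^2\mid\text{past}],$$

so that $\mathbb EA=2Q$. The inequality $e^{x-x^2/2}\le1+x+x^2/2$ yields the supermartingale bound $\mathbb E\exp(F_{u,z}-\lambda^2A/2)\le1$, as in [6].

Average this bound over $u$ uniformly and over $z$ with probabilities $\prod_m2^{-|z_m|}/3$. Jensen's inequality then gives

$$
\mathbb E\max_{u,z}\Big(F_{u,z}-\log2\sum_m|z_m|\Big)\le\lambda^2Q+\log|\mathcal U|+g\log3 .
$$

For $|z_m|=\lfloor\lambda S_m(u)\rfloor$ and suitable signs, $F_{u,z}\ge\sum|z_m|$. The left side is therefore at least $(1-\log2)\big(\lambda\,\mathbb E\max_u\sum_m S_m(u)-g\big)$. Optimizing over $\lambda$ completes the proof. ∎

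**Lemma 3.** *For every $t\le T$,*

$$
\frac1n\sum_i\frac{\mathbb E|\Lambda_i(t)-\bar\Lambda_i(t)|}{\sqrt{\kappa_i}}\le C\sqrt\eta .
$$

*Proof.* Fix $t>0$ and $s\in[0,t)$. Cut $(0,L]$ at the points of $s+t\mathbb Z$ into $B\le2L/t$ blocks. Let $R_{ik}$ be the sum of $p(\pi_c-b_j)$ over the trials onto target $i$ in block $k$, where $j$ is the neuron that makes contact $c$.

Write $i(c)$ for the target of $c$. For $u\in\{-1,1\}^n$, set

$$
e_j^u=\sum_{c\text{ of }j}u_{i(c)}\frac{\pi_c-b_j}{\sqrt{\kappa_{i(c)}}} .
$$

This quantity starts at $0$ and decays at rate $1/\tau$. At each spike of $j$ it emits a fraction $p$ of its value and then receives the kick $\sum_cu_{i(c)}\zeta/\sqrt{\kappa_{i(c)}}$. The total emitted by all neurons in block $k$ equals $\sum_iu_iR_{ik}/\sqrt{\kappa_i}$. Let $S_{jk}(u)$ be the largest absolute partial sum of $u_{i(c)}\zeta/\sqrt{\kappa_{i(c)}}$ over the trials of $j$ in block $k$.

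By linearity, split $e_j^u$ according to the block in which the kicks were received. The part from block $k$ is a sum of kicks with nondecreasing weights in $[0,1]$. By summation by parts, its absolute value never exceeds $2S_{jk}(u)$. Its emission within block $k$ equals the sum of its kicks, less its final value and its loss through decay. As $t\le\tau$, this emission is at most $5S_{jk}(u)$ in absolute value.

Let $\rho_{jk}$ be $1-p$ raised to the number of spikes of $j$ in block $k$. The emission of the same part in a later block $k'$ is at most $2S_{jk}(u)\,q_j(k,k')$ in absolute value, where

$$
q_j(k,k')=(1-\rho_{jk'})\prod_{k<l<k'}\rho_{jl}.
$$

Choosing one sign vector $u^k$ for each block, we obtain

$$
\sum_{i,k}\frac{|R_{ik}|}{\sqrt{\kappa_i}}\le\max_{(u^k)}\sum_{j,k}\Big[5S_{jk}(u^k)+2\sum_{k'>k}q_j(k,k')S_{jk}(u^{k'})\Big]. \tag{5}
$$

Suppose that each pair $(j,k)$ is marked independently with probability $1-\rho_{jk}$. Then $q_j(k,k')$ is the probability that $k'$ is the first block after $k$ marked for $j$. The second term in (5) is thus bounded by an average over markings, and hence by a maximum over markings.

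For each marking and each choice of $(u^k)$, give group $(j,k)$ the sign vector of the first later block marked for $j$, or $u^k$ if there is none. This defines a deterministic family of at most $2^{(n+N)B}$ assignments. The empty marking reproduces the first term in (5). So (5) is at most seven times the maximum in Lemma 2, with $d_l=\zeta/\sqrt{\kappa_{i(c)}}$ and $g=NB$.

By (1) and (2), $Q\le4n\eta L/T$. The mean of (5) is therefore at most $Cn\sqrt\eta\,L/t$. Integrating over $s\in[0,t)$ covers every window $(t_0,t_0+t]$. Dividing by $L-T\ge L/2$ proves the lemma. ∎

### 2.5 Construction of the Poisson processes and the collective variable

We first embed the releases in Poisson processes, using a classical idea [15].

**Lemma 4.** *On an enlarged probability space there are independent unit-rate Poisson processes $\Pi_1,\dots,\Pi_n$, jointly independent of $\mathcal H$, such that*

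$$
\frac1n\sum_i\frac1{\kappa_i}\,\mathbb E\sup_{t\le T}\big|Y_i(t)-\Pi_i(\Lambda_i(t))\big|^2\le32\eta .
$$

*Proof.* Consider a trial in the window, with outcome $\chi\in\{0,1\}$. Using fresh randomness, draw a variable $P$ that is Poisson with mean $h$ given the past and vanishes when $\chi=0$. This is possible because $e^{-h}\ge1-h$. Since $P\chi=P$, the difference $P-\chi$ has conditional mean $0$ and conditional second moment $h^2$.

Scatter $P$ uniform points on an interval of length $h$, and append this interval to the process $\Pi_i$ of the trial's target. After the last trial, continue each $\Pi_i$ by an independent Poisson process.

For bounded, compactly supported $f_i\ge0$, consider

$$
\exp\sum_i\Big(-\int f_i\,d\Pi_i+\int(1-e^{-f_i})\,dx\Big),
$$

with the integrals taken over the intervals appended so far. This is a bounded martingale, including at the final continuation. The Laplace functional of $(\Pi_i)$ given $\mathcal H$ is therefore that of independent unit-rate Poisson processes.

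Finally, $h^2\le p\pi_c^2$. By (2), the mean of $\sum h^2$ over the window's trials onto $i$ is at most $8(T/\tau)\sum_jM_{ij}a_j$. Doob's inequality gives the stated bound. ∎

The collective variable is a noisy record of the functions $X_j$. Assume $\eta\le1$ and put

$$\epsilon=\eta^{3/8},\qquad w_j^2=\sum_iM_{ij}^2/\kappa_i .$$

Take standard Brownian motions $\beta_j$, independent of each other and of everything above. Define $Z=(Z_j)$, omitting neurons with $w_j=0$, by

$$
Z_j(t)=w_j\int_0^t\Big(X_j(s)-\frac s\tau\Big)ds+\epsilon\sqrt T\,\beta_j(t),\qquad 0\le t\le T.
$$

Using a regular conditional distribution, define the nondecreasing, right-continuous functions

$$
\hat\Lambda_i(t)=\sum_jM_{ij}\,\mathbb E[X_j(t)\mid Z]. \tag{6}
$$

**Lemma 5.** *Let $\Omega$ comprise $t_0$, $\omega$, all vesicle events and $(\Pi_i)$. Then $\mathcal I(Z;\Omega)\le14n\eta^{1/4}$, and*

$$
\frac1n\sum_i\frac{\mathbb E\|\bar\Lambda_i-\hat\Lambda_i\|}{\sqrt{\kappa_i}}\le4\eta^{3/8},\qquad
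\frac1n\sum_i\frac1{\kappa_iT}\,\mathbb E\int_0^T|\bar\Lambda_i-\hat\Lambda_i|\,dt\le8\eta^{1/4}. \tag{7}
$$

*Proof.* The mutual information is at most the mean relative entropy of the law of $Z$ given $\Omega$ with respect to the law of the noise alone. By the Cameron–Martin formula and (3), that mean is

$$
\frac1{2\epsilon^2T}\sum_jw_j^2\int_0^T\mathbb E\Big(X_j(s)-\frac s\tau\Big)^2ds\le\frac{14n\eta}{\epsilon^2}=14n\eta^{1/4}.
$$

From $Z$ one can compute

$$
H_i(t)=\sum_jM_{ij}\Big(\frac{Z_j(t)}{w_j}+\frac{t^2}{2\tau}\Big)=\int_0^t\bar\Lambda_i\,ds+\epsilon v_i\sqrt{\kappa_iT}\,\beta_i'(t).
$$

Here $\beta'_i$ is a standard Brownian motion and $v_i^2=\sum_jM_{ij}^2/(\kappa_iw_j^2)$. Whatever the wiring, $\sum_iv_i^2\le N\le n$, so the average of the $v_i$ is at most $1$.

In any norm, the mean error of the conditional mean is at most twice that of any other estimator based on $Z$. This follows from Jensen's inequality and the triangle inequality. Since $\mathbb E\max_{t\le T}|\beta_i'|\le2\sqrt T$, the first bound in (7) follows.

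For the second bound, divide $[0,T]$ into $m=\lceil\eta^{-1/4}\rceil$ equal bins. Estimate $\bar\Lambda_i$ on each bin by the average slope of $H_i$. Since $\bar\Lambda_i$ is nondecreasing, the time-averaged mean error is at most

$$
\mathbb E\bar\Lambda_i(T)/m+\epsilon v_i\sqrt{\kappa_im}\le2\kappa_i(1+v_i)\eta^{1/4}.
$$

Doubling this and averaging over $i$ completes the proof. ∎

### 2.6 Integrate-and-fire model

In Sections 3.2–3.4, each neuron $j$ owns one or two targets, written $i\in j$. These are its excitatory and inhibitory inputs, and there are no other targets. A vesicle on target $i$ has signed size $J_i$, and $x_i(t)$ is the train of impulses at the releases onto $i$. The dynamics are

$$
\dot V_j=-\gamma V_j+\mu_j+I_j,\qquad \tau_s\dot I_j=-I_j+\sum_{i\in j}J_ix_i(t),
$$

with $\gamma\ge0$, $\tau_s>0$ and $V_j(0)=I_j(0)=0$. On reaching $\theta>0$, the neuron fires and $V_j$ is reset to $0$. We write $\nu_j(t)$ for its spike count in $(t_0,t_0+t]$. We assume

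$$
|J_i|\le\theta,\qquad\sum_{i\in j}J_i^2K_i/\tau=\sigma^2>0\quad\text{for every } j,
$$

so that $|J_i|\sqrt{\kappa_i}\le\theta+\sigma\sqrt T$. The constant drives $\mu_j$ are arbitrary. This setting includes the strong coupling $J_i\propto1/\sqrt{K_i}$ of balanced networks.

## 3 Results

We first prove the Poisson approximation for general networks. We then turn to the spikes of integrate-and-fire neurons, to their variability, and finally to networks that maintain depletion.

### 3.1 Depleted synapses deliver nearly Poisson input, given a collective variable

**Theorem 1.** *Consider any network as in Section 2.1, with $T\le\tau\le L/2$ and $\eta\le1$. On an enlarged probability space there are a random element $Z$ and processes $\tilde Y_1,\dots,\tilde Y_n$ with the following properties.*

*(a) The mutual information between $Z$ and the whole run, including $t_0$ and $\omega$, is at most $14n\eta^{1/4}$.*

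*(b) Given $Z$ and $\mathcal H$, the $\tilde Y_i$ are independent Poisson processes with the mean functions (6), which depend only on $Z$.*

*(c) For a universal constant $C$,*

$$
\frac1n\sum_{i=1}^n\mathbb E\min\Big(1,\frac{\|Y_i-\tilde Y_i\|}{\sqrt{\kappa_i}}\Big)\le C\eta^{1/8}.
$$

At a jump of its mean function, a Poisson process has a Poisson number of simultaneous points.

*Proof.* Part (a) follows from Lemma 5. Since $\Pi=(\Pi_i)$ is independent of $\mathcal H$,

$$
\mathcal I(\Pi;Z,\mathcal H)=\mathcal I(\Pi;Z\mid\mathcal H)\le14n\eta^{1/4}.
$$

We use Marton's inequality [22]. It states that a law on a product of $n$ Polish spaces, with relative entropy $D$ from a product measure, can be coupled to that measure so that the expected number of differing coordinates is at most $\sqrt{nD/2}$.

Apply it to the conditional law of $\Pi$ given $(Z,\mathcal H)$. We obtain independent unit-rate Poisson processes $\Pi_i'$, jointly independent of $(Z,\mathcal H)$. By Jensen's inequality,

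$$
\frac1n\sum_i\Pr(\Pi_i\ne\Pi_i')\le\sqrt7\,\eta^{1/8}. \tag{8}
$$

Set $\tilde Y_i(t)=\Pi_i'(\hat\Lambda_i(t))$. This gives (b).

When $\Pi_i=\Pi_i'$,

$$
Y_i-\tilde Y_i=[Y_i-\Pi_i(\Lambda_i)]+[\Lambda_i-\bar\Lambda_i]+[\bar\Lambda_i-\hat\Lambda_i]+D_i,
$$

where $D_i=\Pi_i'(\Lambda_i)-\Pi_i'(\hat\Lambda_i)-(\Lambda_i-\hat\Lambda_i)$. Note that $\|f\|\le T^{-1}\int_0^T|f|\,dt$. By Lemmas 4, 3 and 5 respectively, the first three terms contribute at most $C\eta^{3/8}$ to (c).

For $D_i$ we use Kingman's bound [18]: a random walk with step mean $-m<0$ and step variance $s^2$ has expected maximum at most $s^2/(2m)$. Passing to fine grids, for a unit-rate Poisson process $P$, any $g>0$ and either sign,

$$
\mathbb E\sup_{x\ge0}\big[\pm(P(x)-x)-gx\big]\le1/(2g).
$$

Fix $t$. The point $\hat\Lambda_i(t)$ is independent of $\Pi_i'$, so this bound applies to the increments of $\Pi'_i$ on both sides of that point. However $\Lambda_i(t)$ depends on $\Pi'_i$, it follows that

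$$\mathbb E|D_i(t)|\le g\,\mathbb E|\Lambda_i(t)-\hat\Lambda_i(t)|+2/g .$$

The best $g$ gives the bound $\big(8\,\mathbb E|\Lambda_i(t)-\hat\Lambda_i(t)|\big)^{1/2}$. By concavity, Lemma 3, the second bound in (7) and $\kappa_i\ge1$,

$$
\frac1n\sum_i\frac{\mathbb E\|D_i\|}{\sqrt{\kappa_i}}\le C\big(\eta^{1/2}+\eta^{1/4}\big)^{1/2}\le C\eta^{1/8}.
$$

Adding (8) proves (c). ∎

Equation (6) is the usual mean-field self-consistency relation, taken conditionally on $Z$. Up to the stated error, the past of the network affects its inputs only through $Z$.

### 3.2 Integrate-and-fire spike counts are bracketed by those of Poisson-driven cells

Fix $0<\delta<\theta$. Consider two copies of neuron $j$ that start from its state at $t_0$ and receive $\tilde Y_i$ in place of $Y_i$. They fire whenever their voltage is at least $\theta+\delta$ and $\theta-\delta$ respectively, and each spike lowers the voltage by $\theta$. Call their spike counts $\nu_j^-$ and $\nu_j^+$. Given $Z$ and $\mathcal H$, the pairs $(\nu_j^-,\nu_j^+)$ are independent across neurons.

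**Theorem 2.** *In the model of Section 2.6, under the conditions of Theorem 1,*

$$
\frac1N\sum_j\Pr\big(\nu_j^-(t)\le\nu_j(t)\le\nu_j^+(t)\text{ for all }t\le T\big)\ge1-\frac{C\eta^{1/8}}\delta,
$$

*where $C$ depends only on $T,\gamma,\tau_s,\theta$ and $\sigma$.*

*Proof.* Let $G_j(t)$ be the voltage at $t_0+t$ with the resets after $t_0$ omitted. Then

$$
G_j(t)=G_j^0(t)+\sum_{i\in j}J_i\int_0^t\phi(t-s)\,dY_i(s).
$$

Here $G_j^0$ is determined by $\mathcal H$, and $\phi'=-\gamma\phi+e^{-t/\tau_s}/\tau_s$ with $\phi(0)=0$. Define $\tilde G_j$ in the same way from $\tilde Y_i$. Two integrations by parts give

$$\max_{t\le T}|G_j-\tilde G_j|\le C\sum_{i\in j}\|Y_i-\tilde Y_i\|/\sqrt{\kappa_i}.$$

By Theorem 1 and Markov's inequality,

$$
\frac1N\sum_j\Pr\Big(\max_{t\le T}|G_j-\tilde G_j|>\delta\Big)\le\frac{C\eta^{1/8}}\delta. \tag{9}
$$

Consider a neuron with reset-free voltage $G$ and threshold $\theta'$, whose first $k$ spikes are at $s_1,\dots,s_k$. It next fires at the first $t\ge s_k$ with

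$$G(t)-\theta'\ge\theta\sum_{l\le k}e^{-\gamma(t-s_l)} .$$

Moving earlier spikes to earlier times can only lower the right side. By induction, raising $G-\theta'$ pointwise delays no spike. The bracketing therefore holds whenever $\max|G_j-\tilde G_j|\le\delta$. ∎

### 3.3 Feedback cannot remove vesicle noise from the spike counts of non-leaky neurons

An isolated non-leaky neuron with positive mean drive and independent Poisson inputs of rates $K_i/\tau$ has count variance asymptotic to $\sigma^2T/\theta^2$. We show that this value is an asymptotic lower bound for the population average in every architecture, even when the whole history is known.

**Theorem 3.** *Let $\gamma=0$, and fix $p,M,\theta,\sigma,\tau_s$, a time $\Delta>0$ and $\varepsilon>0$. For every sufficiently large $T$ there is a $\tau_*$ with the following property. Every network of Section 2.6 with $\tau\ge\tau_*$, $L\ge\tau^2/\Delta$ and $\mathbb E\Delta_j\le\Delta$ for all $j$ satisfies*

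$$
\frac1N\sum_j\mathbb E\operatorname{var}\big(\nu_j(T)\mid\mathcal H\big)\ge(1-\varepsilon)\frac{\sigma^2T}{\theta^2}.
$$

*Proof.* We write $o(1)$ for terms that vanish, uniformly over networks, when first $\tau\to\infty$ and then $T\to\infty$. The assumptions give $a_j\le2\Delta/(p\tau)$, so $\eta\to0$ as $\tau\to\infty$.

Put $x=\sqrt{\Delta T}$. By Markov's inequality, neuron $j$ fires in the last $x$ time units of the window with probability at least $1-2\Delta/x$. Its $k$th spike in the window occurs when $G_j$ first reaches $k\theta$. On this event, therefore, $\theta\nu_j(T)$ is within $\theta$ of $\max_{[T-x,T]}G_j$. By (9) we may replace $G_j$ by $\tilde G_j$, at a further cost of at most $\theta/2$, outside events of average probability $o(1)$.

Define

$$
\xi_j=\sum_{i\in j}J_i\big(\tilde Y_i-\hat\Lambda_i\big)(T-2x).
$$

Here $\phi(t)=1-e^{-t/\tau_s}$. For $t\in[T-x,T]$ we can therefore write

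$$
\tilde G_j(t)=\xi_j+\Xi_j(t)-e^{-(t-T+x)/\tau_s}\chi_j .
$$

The function $\Xi_j$ depends only on $Z$, $\mathcal H$ and the increments of $\tilde Y$ after $T-2x$. The last term is the unfinished part of the response to the centered input up to $T-2x$. By (3), $\mathbb E\chi_j^2\le2\sigma^2Te^{-2x/\tau_s}=o(1)$. Hence

$$\big|\theta\nu_j(T)-\xi_j-\max_{[T-x,T]}\Xi_j\big|\le2\theta$$

outside events of average probability $o(1)$. Moreover, $\xi_j$ and $\Xi_j$ are independent given $(Z,\mathcal H)$.

Fix $\lambda>0$. The conditional characteristic function of $\xi_j/(\sigma\sqrt T)$ at $\lambda$ has modulus

$$
\exp\Big(-\sum_{i\in j}\hat\Lambda_i(T-2x)\Big[1-\cos\frac{\lambda J_i}{\sigma\sqrt T}\Big]\Big)=e^{-(1+o(1))\lambda^2s_j/2},
$$

where $s_j=\sum_{i\in j}J_i^2\hat\Lambda_i(T-2x)/(\sigma^2T)$. By (3) and (6),

$$\mathbb E|s_j-1|\le(2x+24\Delta/p)/T=o(1).$$

With $A_j=\theta\nu_j(T)/(\sigma\sqrt T)$, we conclude that

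$$
\frac1N\sum_j\mathbb E\,\big|\mathbb E[e^{\mathrm i\lambda A_j}\mid\mathcal H]\big|\le e^{-\lambda^2/2}+o(1).
$$

Every random variable $A$ satisfies $|\mathbb Ee^{\mathrm i\lambda A}|\ge1-\lambda^2\operatorname{var}(A)/2$. The average conditional variance of $A_j$ is thus at least $2(1-e^{-\lambda^2/2})/\lambda^2-o(1)$. Taking $\lambda$ small completes the proof. ∎

If the mean firing rate is $r$, the ratio of average count variance to average count is therefore at least $(1-\varepsilon)\sigma^2/(\theta^2r)$. The interval assumption holds automatically, for any wiring, when all synapses are excitatory and $\mu_j\ge\theta/\Delta$.

### 3.4 Random-sign networks with suprathreshold drive keep their synapses depleted

We now give a class of networks with strong excitation and inhibition in which no assumption on the activity is needed. Let $\gamma>0$ and $\mu_j=\mu>\gamma\theta$. Suppose that every neuron makes and receives $K$ contacts, that every target has at least $K/4$ contacts, and that $J_i=\pm J$. Suppose also that the weight matrix $W_{lj}=\sum_{i\in l}J_iM_{ij}$ satisfies

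$$
\|W\|_{\mathrm{op}}\le\Gamma J\sqrt K=\Gamma\sigma\sqrt\tau. \tag{10}
$$

For example, put independent fair signs on the edges of any simple directed graph with all in- and out-degrees equal to $K\ge10\log N$. The wiring conditions then hold with a universal $\Gamma$, with probability tending to one as $N\to\infty$, by Hoeffding's inequality and [4].

**Theorem 4.** *For these networks, with $\tau\ge1$ in a fixed time unit,*

$$\limsup_{L\to\infty}\eta\le C\tau^{-1/3},$$

*where $C$ depends only on $p,M,\Gamma,\mu,\gamma,\tau_s,\theta$ and $\sigma$.*

For slow recovery, the conclusions of Theorems 1 and 2 thus hold in all sufficiently long runs, with small errors that do not depend on $N$ or $K$.

*Proof.* Take a window of length $x\le\tau$, and write the net input to neuron $l$ as

$$
U_l=\sum_{i\in l}J_iY_i(x)=\sum_{i\in l}J_i(Y_i-\Lambda_i)(x)+\sum_{i\in l}J_i(\Lambda_i-\bar\Lambda_i)(x)+\sum_jW_{lj}X_j(x).
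$$

A contact releases at most $1+L/\tau$ vesicles on average during the run. The first term is therefore a martingale sum with second moment at most $3\sigma^2x$. The second is controlled by Lemma 3, since $\eta\le2M$ always. The third is controlled by (10), since (3) gives $\mathbb EX_j(x)^2\le Cx/\tau$. Hence

$$
\frac1N\sum_l\mathbb E|U_l|\le C(1+\sqrt x). \tag{11}
$$

Let $\mathcal U_l(t)$ be the net input up to time $t$, taken as zero for $t<0$. Then

$$
I_l(t)=\tau_s^{-2}\int_0^\infty e^{-y/\tau_s}\big[\mathcal U_l(t)-\mathcal U_l(t-y)\big]dy .
$$

Split each increment into pieces of length at most $1$ and apply (11). Increments with $t<y$ have mean absolute value at most $JK(1+y/\tau)$ and occupy a fraction at most $y/L$ of the run, so their contribution vanishes as $L\to\infty$. The average of $\mathbb E|I_l(t)|$ over neurons and time is therefore at most $C$ for large $L$.

Integrating from the last reset gives

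$$V_l(t)\ge-\int_0^te^{-\gamma(t-s)}|I_l(s)|\,ds .$$

The same average of the negative part of $V_l$ is thus also at most $C$.

If neuron $l$ is silent in $(t_0,t_0+x]$, then

$$
\theta\ge V_l(t_0)+(\mu-\gamma\theta)x+U_l-\tau_s\big[I_l(t_0+x)-I_l(t_0)\big].
$$

By Markov's inequality, the probability of silence, averaged over neurons, is at most $C/\sqrt x$ for $1\le x\le\tau$.

In an interspike interval longer than $2x$, at least half of the points start a silent window of length $x$. Consequently

$$
\frac1N\sum_ja_j\le\frac{2x}{p\tau}+\frac C{\sqrt x}+\frac\tau L .
$$

The degree assumptions give $\eta\le(4M/N)\sum_ja_j$. Taking $x=\tau^{2/3}$ completes the proof. ∎

## 4 Discussion

Reich and Rosenbaum [24] proposed that depleted synapses could sustain Poisson-like variability in active networks. Theorem 1 shows that this source of variability survives arbitrary feedback, and Theorems 2 and 3 carry it to the spikes of integrate-and-fire neurons. The reason is a difference in scale. A trial with small release probability $h$ adds noise of variance about $h$, while its effect on the mean input has squared size $h^2$. Spikes can therefore compete with the noise only along the few directions in which many of them act together. The resulting structure resembles the modulated Poisson description of cortical recordings [16], although it concerns inputs. We do not claim that the output spike trains are Poisson.

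Earlier exact analyses of this synapse take the presynaptic spike train as given [7, 12, 24, 26]. Moreno-Bote [23] showed, by calculations for non-leaky neurons with static release probabilities and by simulations, that unreliable synapses can generate Poisson-like firing in recurrent circuits. Kinzel [19] studied a related homogeneous inhibitory network. The rigorous network limits known to us rely on random rerouting among replicas [2, 11], on weights of order $1/N$ with stochastic firing [10, 17], or on all-to-all coupling with Poisson transmission built into the model [21]. Those works also identify the limiting dynamics. Theorem 1 leaves the law of $Z$ undetermined, which allows it to cover every architecture and every collective state in which the synapses are depleted.

The method borrows from the theory of Gibbs measures. There, a small Hilbert–Schmidt norm of the interaction is known to justify mean-field approximations [5], and Gaussian observations give low-information decompositions [13, 14]. The additional steps here are to obtain such smallness from depletion under feedback (Lemma 1), to control the memory of individual contacts uniformly in the wiring (Lemma 3), and to combine the decomposition with a causal Poisson embedding.

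The theorems concern averages over targets and over the position of the window, so exceptional cells and times are allowed. The conditioning cannot be omitted. If all neurons fire in a common volley with period comparable to $T$, all targets receive their vesicles at the same random phase of the window.

Our exponents are not optimized, and the results are asymptotic. With the parameters of [24], the estimate $M(1+\mathrm{CV}^2)/(pr\tau)$ is of order one at rates of tens of hertz. We have used exponential recovery and one docking site per contact, and Theorem 3 requires non-leaky neurons. Finally, condition (10) generally excludes large networks that obey Dale's law. Theorems 1–3 cover such networks, but when they contain inhibition their depletion remains an assumption.
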